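# Inertial Mann–Krasnoselskii Algorithm without Paramonotonicity: Exact Stepsize Window for Hölder Equilibria and Failure for Nonsmooth Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether inertia can replace paramonotonicity in a Mann–Krasnoselskii subgradient algorithm for split variational inclusion and equilibrium problems. We work in finite dimension, with constant inertial and averaging parameters, a damped split step, and stepsizes satisfying $\beta_n\to0$ and $\beta_{n+1}/\beta_n\to1$. For $\nu$-Hölder subgradients, $0<\nu<1$, the algorithm converges on every consistent monotone problem if and only if the two parameters satisfy an explicit inequality, $\sum\beta_n^2=\infty$ and $\sum\beta_n^{2/(1-\nu)}<\infty$. This window closes at $\nu=0$. In that case, for every such stepsize sequence, there is a monotone problem with a unique solution which the iterates do not approach. We prove the same failure for the extragradient method and for Popov's method, on a compact subset of $\mathbb R^5$ with bounded subgradients.

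**Keywords:** equilibrium problem, split variational inclusion, paramonotonicity, inertial algorithm, extragradient method.

**AMS Subject Classification:** 65K15; 47J25; 90C33.

## 1 Introduction

Let $H_1,H_2$ be finite dimensional real Hilbert spaces and let $C\subset H_1$ be nonempty, closed and convex. Let $A:H_1\to H_2$ be linear, let $B_i:H_i\to2^{H_i}$ be maximal monotone, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. Consider the problem

$$\text{find }p\in C:\quad f(p,y)\ge0\ \ \forall y\in C,\qquad 0\in B_1p,\qquad 0\in B_2(Ap).\tag{1.1}$$

Its solution set is denoted by $\Gamma$. The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$. It is *paramonotone* in the sense of [7] if $y$ is an equilibrium whenever $p$ is one and $f(p,y)=f(y,p)=0$.

Subgradient methods with one projection per step have been analysed under paramonotonicity by Bello Cruz and Iusem [2], Santos and Scheimberg [13] and Yen, Muu and Huyen [15]. For (1.1), Jolaoso, Mebawondu and Mewomo [7] proposed an iteration of the form

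$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=a_nx_n+(1-a_n)z_n,$$

where $z_n$ is obtained from $w_n$ by a self-adaptive split step and a projected subgradient step of length at most $\beta_n$.

Two details of [7] motivate our question. First, the Mann average is taken with $x_n$ and not with $w_n$, so the inertial term can act like an extragradient correction. Second, the algorithm is stated with $\sum\beta_n^2=\infty$, while its analysis uses $\sum\beta_n^2<\infty$. The first condition is presumably a misprint, but it is exactly what a correction of order $\beta_n^2$ needs in order to have an effect. We therefore ask:

> *For which stepsizes, and for how rough a bifunction, can this inertial term replace paramonotonicity?*

For Lipschitz operators, convergence without paramonotonicity is classical for the methods of Korpelevich [8] and Popov [12]; see [14] for recent sharp stepsize constants for related one-call methods. Averaging can have the same effect in the Lipschitz case. This was shown for pseudocontractions by Moudafi [9], and for unconstrained problems in [11, 17]. For Hölder operators, Dang and Lan [5] bound the best residual of the extragradient method. For nonsmooth monotone operators, the standard guarantees with diminishing or small steps concern ergodic averages [3, 10]. Hsieh et al. [6] show that external noise can prevent convergence of the extragradient iterates.

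We answer the question for constant $a_n,\alpha_n$ and for positive stepsizes with

$$\beta_n\to0,\qquad \beta_{n+1}/\beta_n\to1.\tag{1.2}$$

For $\nu$-Hölder subgradients, Theorem 1 gives the exact conditions. The stepsizes must satisfy

$$\sum\beta_n^2=\infty\qquad\text{and}\qquad\sum\beta_n^{2/(1-\nu)}<\infty .$$

In the nonsmooth case $\nu=0$, these are the two conflicting conditions found in [7]. Theorem 3 shows that the iterates may then stay away from a unique solution, with an exact and noiseless subgradient. The same holds for the extragradient method and for Popov's method. Theorem 2 shows that, for suitable parameters and compact $C$, continuity of the subgradient rules this failure out for our algorithm.

The main new points are the necessity of the exponent $2/(1-\nu)$ and Theorem 3. Both rest on fast oscillations that drive a slow drift. This effect is known in nonconvex minimization [1]; here we show that it can push iterates away from the solution of a monotone problem.

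Throughout, $P_C$ is the projection, $N_C$ the normal cone, $J^B_\lambda=(I+\lambda B)^{-1}$, and $\Delta s_n=s_n-s_{n-1}$. We set $\operatorname{sgn}0=1$. The letter $M$ denotes constants that may change from line to line.

## 2 Preliminaries

Fix $a\in(0,1)$ and $0\le\alpha<a/(1-a)$. This is also the parameter range obtained for quasi-nonexpansive maps in [4]. Put

$$b=1-a,\qquad \mu=b\alpha,\qquad \theta=b+\mu<1,\qquad c_0=(1-\theta)(1+\mu).$$

A direct computation gives

$$\delta:=c_0-(1-\mu)^2=b\,[\,2\alpha-1-\mu(2\alpha+1)\,].\tag{2.1}$$

**Lemma 1.** *Let $V(x,w)=\|w\|^2+\frac{1-\theta}{b}\|x\|^2$. For all vectors $x,w,z$,*

$$V\big(ax+bz,\,(1-\theta)x+\theta z\big)-V(x,w)=\|z\|^2-\|w\|^2-c_0\|z-x\|^2 .$$

*Proof.* Apply $\|(1-t)x+tz\|^2=(1-t)\|x\|^2+t\|z\|^2-t(1-t)\|z-x\|^2$ with $t=b$ and $t=\theta$, and use $\theta+a=1+\mu$. □

The next lemma computes the mean amplitude of the oscillation across a kink. The inequality used in case (i) is a simple instance of the multipliers of Zames and Falb [16].

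**Lemma 2.** *Let $0\le\mu<1$, $\gamma>0$ and $0\le\eta\le1$. Let $q_k,e_k,w_k$, $0\le k\le K$, be real numbers of modulus at most $R$, and put $\varsigma_k=\operatorname{sgn}w_k$. Suppose that, with errors at most $\eta$, we have $q_{k+1}=q_k-\varsigma_k$ and one of the following:*

*(i) $e_{k+1}=\mu e_k-(1-\mu)\varsigma_k$ and $w_k=q_k+\gamma e_k$;*

*(ii) $w_k=q_k-\operatorname{sgn}q_k$.*

*Then*

$$\frac1K\sum_{k<K}|w_k|=\kappa+O(1/K+\eta),$$

*where $\kappa=\frac12+\gamma\frac{1-\mu}{1+\mu}$ in case (i) and $\kappa=\frac12$ in case (ii). The implied constant depends only on $R,\mu,\gamma$.*

*Proof.* We drop the index $k$ and write $q_+$ for $q_{k+1}$. Equalities below hold up to $O(\eta)$. Write $X\approx Y$ if the averages of $X$ and $Y$ over $k<K$ differ by $O(1/K+\eta)$. Bounded telescoping differences are $\approx0$.

(i) From $2\varsigma q=q^2-q_+^2+1$ we get $\varsigma q\approx\frac12$ and $\varsigma(q+q_+)\approx0$. Put $u=e+e_+$. Then

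$$(1-\mu)\varsigma u=(\mu e-e_+)u=\tfrac{1+\mu}2(e^2-e_+^2)-\tfrac{1-\mu}2u^2,$$

so the average of $\varsigma u$ is at most $O(1/K+\eta)$. On the other hand,

$$\varsigma(q+q_+)+\gamma\varsigma u=\varsigma(w+w_+)\ge|w|-|w_+| .$$

Hence $\varsigma u\approx0$. Since $(1+\mu)\varsigma e=\varsigma u+1-\mu$, we obtain $|w|=\varsigma q+\gamma\varsigma e\approx\kappa$.

(ii) Put $v=w\operatorname{sgn}q=|q|-1$ and $\varsigma'=\varsigma\operatorname{sgn}q$, so that $\varsigma'v=|v|$. Then $q_+\operatorname{sgn}q=1+v-\varsigma'$, which is nonnegative up to $O(\eta)$. Therefore

$$|w_+|=\big||q_+|-1\big|=|v-\varsigma'|=\big||w|-1\big|.$$

Squaring gives $2|w|=1+w^2-w_+^2\approx1$. □

## 3 Main results

**Assumption 1.**

(A1) $\Gamma\ne\emptyset$, and $f(x,p)\le0$ for all $x\in C$ and $p\in\Gamma$.

(A2) A subgradient selection $F:C\to H_1$ is given, that is, $f(x,y)\ge\langle Fx,y-x\rangle$ for all $x,y\in C$.

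The inequality in (A1) holds if $f$ is monotone. Paramonotonicity is not assumed. For $0\le\nu\le1$, the problem is of *class $\nu$* if, for some $L$,

$$\|Fx-Fy\|\le L\|x-y\|^\nu\quad\text{whenever }0<\|x-y\|\le1 .$$

Class $0$ contains all problems with bounded $F$.

**Algorithm 1.**

*Initialization:* Take $a,\alpha$ as in Section 2, $\{\beta_n\}$ satisfying (1.2), and $\inf\lambda_n>0$. Choose $x_0,x_1$ so that $x_1$ and $w_1$ belong to $C$.

*Step 1:* Set $w_n=x_n+\alpha(x_n-x_{n-1})$.

*Step 2:* Set $\zeta_n=(I-J^{B_2}_{\lambda_n})Aw_n$ and

$$y_n=J^{B_1}_{\lambda_n}(w_n-\xi_nA^*\zeta_n),\qquad \xi_n=2\|\zeta_n\|^2/\|A^*\zeta_n\|^2,$$

with $\xi_n=0$ if $\zeta_n=0$.

*Step 3:* Set

$$\tau_n=\frac{\beta_n}{\max\{1,\|Fw_n\|\}},\qquad \sigma_n=\frac{\beta_n}{\max\{1,\|w_n-y_n\|\}},$$

$$d_n=\sigma_n(w_n-y_n),\qquad z_n=P_C(w_n-\tau_nFw_n-d_n).$$

*Step 4:* Set $x_{n+1}=ax_n+bz_n$.

Step 2 is that of [7], but in Step 3 it is damped and applied in parallel with the subgradient. If $B_1=B_2=0$, Algorithm 1 is the algorithm of [7] with constant parameters, exact subgradients and no safeguard on the inertia.

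We use the following conditions:

(C1) $(1-a)\alpha(2\alpha+1)<2\alpha-1$, that is, $\delta>0$;

(C2) $\sum\beta_n^2=\infty$;

(C3) $\sum\beta_n^{2/(1-\nu)}<\infty$ (no condition if $\nu=1$).

**Theorem 1.** *Let $0\le\nu\le1$ and fix the parameters of Algorithm 1. The following are equivalent.*

*(i) Conditions (C1)–(C3) hold.*

*(ii) For every problem of class $\nu$ satisfying Assumption 1, and every admissible start, $\{x_n\}$ converges to a point of $\Gamma$.*

*(iii) Statement (ii) holds for the problems with $f$ monotone and $B_1=B_2=0$.*

**Theorem 2.** *Suppose that Assumption 1, (C1) and (C2) hold, $C$ is compact and $F$ is continuous. Then $\operatorname{dist}(x_n,\Gamma)\to0$.*

Recall the extragradient method and Popov's method:

$$w_n=P_C(q_n-\beta_nFq_n),\qquad q_{n+1}=P_C(q_n-\beta_nFw_n),\tag{EG}$$

$$w_n=P_C(q_n-\beta_nFw_{n-1}),\qquad q_{n+1}=P_C(q_n-\beta_nFw_n),\qquad w_0=q_1.\tag{P}$$

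**Theorem 3.** *Let $\{\beta_n\}$ satisfy (1.2). Consider (EG), (P), or Algorithm 1 with (C1) and $B_1=B_2=0$. There are a compact convex set $C\subset\mathbb R^5$, a continuous monotone bifunction that is convex in its second argument, a bounded subgradient selection and a starting point such that $0$ is the only equilibrium and all iterates have norm at least $1/10$.*

*Remark 1.* For $\beta_n=n^{-\rho}$, the window is $(1-\nu)/2<\rho\le1/2$. Condition (C1) can be met with $\alpha<1$ exactly when $a>2/3$, for example by $a=0.8$ and $\alpha=0.9$. It fails for every $\alpha$ at the value $a=1/2$ used in [7].

We prove the positive statements here and the negative ones in Section 4. Put $r_n=(x_{n+1}-x_n)/b$ and $g_n=w_n-z_n$. For $n\ge1$,

$$r_n=z_n-x_n=\mu r_{n-1}-g_n,\qquad w_{n+1}=(1-\theta)x_n+\theta z_n.\tag{3.1}$$

In particular $x_n,w_n\in C$. Hence $\|g_n\|\le2\beta_n$, and (1.2) gives $\|r_n\|\le M\beta_n$. Define $u_n\in N_C(z_n)$ by

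$$g_n=\tau_n(Fw_n+u_n)+d_n,$$

so that $\|\tau_nu_n\|\le2\beta_n$. Put $\varrho_n=\|Fw_n+u_n\|+\|w_n-y_n\|$.

**Lemma 3.** *Under Assumption 1, Step 2 is well defined and $\|y_n-p\|\le\|w_n-p\|$ for $p\in\Gamma$. If $F$ is continuous, and $w_n\to\bar x$ and $\varrho_n\to0$ along a subsequence, then $\bar x\in\Gamma$.*

*Proof.* Firm nonexpansiveness gives $\langle A^*\zeta_n,w_n-p\rangle\ge\|\zeta_n\|^2$. Thus $A^*\zeta_n\ne0$ if $\zeta_n\ne0$, and $\tilde y_n=w_n-\xi_nA^*\zeta_n$ satisfies $\|\tilde y_n-p\|\le\|w_n-p\|$. Consequently

$$\|y_n-p\|^2+\|y_n-\tilde y_n\|^2\le\|w_n-p\|^2 .$$

Along the subsequence, this gives $y_n-\tilde y_n\to0$, and so $w_n-\tilde y_n\to0$. Since $2\|\zeta_n\|\le\|A\|\,\|w_n-\tilde y_n\|$, also $\zeta_n\to0$. Passing to the limit in

$$(\tilde y_n-y_n)/\lambda_n\in B_1y_n,\qquad \zeta_n/\lambda_n\in B_2(Aw_n-\zeta_n),\qquad u_n\in N_C(z_n)$$

yields $0\in B_1\bar x$, $0\in B_2(A\bar x)$ and $-F\bar x\in N_C(\bar x)$. By (A2), $\bar x\in\Gamma$. □

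**Lemma 4.** *Suppose that Assumption 1 and (C1) hold and that $F$ is uniformly continuous. Put $V_n(p)=V(x_n-p,w_n-p)$. There are $c,M>0$ such that, for all large $m$, all $N\ge m$ and all $p\in\Gamma$,*

$$V_{N+1}(p)+c\sum_{n=m}^N\big(\|r_n\|^2+\sigma_n\|w_n-y_n\|^2\big)\le V_m(p)+M\beta_m^2+M\sum_{n=m}^N\beta_n^2\|Fw_n-Fw_{n-1}\|^2 .$$

*Proof.* Let $|\cdot|$ be the $\ell^2$ norm over $m\le n\le N$. For a sequence of size $O(\beta_n)$, a backward shift by one or two places increases this norm by at most $M\beta_m$. Put

$$S=\sum_{n=m}^N\sigma_n\|w_n-y_n\|^2,\qquad E=\sum_{n=m}^N\beta_n^2\|Fw_n-Fw_{n-1}\|^2 .$$

Since $\Delta w_n\to0$, uniform continuity and (1.2) give $\kappa_n:=\tau_n/\tau_{n-1}\to1$. Define

$$\chi_n:=\tau_n\Delta u_n-\Delta g_n=(1-\kappa_n)g_{n-1}-d_n+\kappa_nd_{n-1}-\tau_n(Fw_n-Fw_{n-1}).$$

Using (3.1) and $\|d_n\|^2\le\beta_n\sigma_n\|w_n-y_n\|^2$, we find numbers $\varepsilon_m\to0$ with

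$$|\chi|^2\le\varepsilon_m(|r|^2+S)+M\beta_m^2+ME.\tag{3.2}$$

*Claim 1: For each $\eta>0$, $|\Delta r|^2\le\eta|r|^2+M_\eta(|\chi|^2+\beta_m^2)$.*

Apply Lemma 1 to $\Delta x_n,\Delta w_n,\Delta z_n$, and put $U_n=V(\Delta x_n,\Delta w_n)$. Since $\langle\Delta u_n,\Delta z_n\rangle\ge0$,

$$U_{n+1}-U_n+c_0\|\Delta r_n\|^2=\|\Delta z_n\|^2-\|\Delta w_n\|^2\le-2\langle\Delta g_n,\Delta z_n\rangle\le2\langle\chi_n,\Delta z_n\rangle .$$

Now sum, and use $U_m\le M\beta_m^2$, $\Delta z_n=r_n-ar_{n-1}$ and Young's inequality.

*Claim 2: The numbers $G_n=\tau_n\langle u_n,r_n\rangle\ge0$ satisfy*

$$\sum_{n=m}^NG_n\le M\beta_m^2+M|r|\,(|\Delta r|+|\chi|+\beta_m).$$

They are nonnegative because $x_n\in C$. Since $\langle u_{n-1},\Delta z_n\rangle\le0$,

$$G_n=\langle\Delta g_n+\chi_n,r_n\rangle+\tau_n\langle u_{n-1},\Delta z_n+ar_{n-1}\rangle\le\langle\Delta g_n+\chi_n,r_n\rangle+a\kappa_nG_{n-1}.$$

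For large $n$ we have $a\kappa_n\le(1+a)/2<1$. Also $\Delta g_n=\mu\Delta r_{n-1}-\Delta r_n$ and $G_{m-1}\le M\beta_m^2$. Summation proves the claim.

*Claim 3: The asserted inequality holds.*

Assumption 1 gives $\langle Fw_n,w_n-p\rangle\ge0$, and Lemma 3 gives $2\langle d_n,w_n-p\rangle\ge\sigma_n\|w_n-y_n\|^2$. The identity $z_n-w_n=(1+\alpha)r_n-\alpha(z_n-x_{n-1})$ yields

$$\tau_n\langle u_n,w_n-p\rangle\ge\tau_n\langle u_n,w_n-z_n\rangle\ge-(1+\alpha)G_n .$$

Insert these bounds into $\|z_n-p\|^2-\|w_n-p\|^2=\|g_n\|^2-2\langle g_n,w_n-p\rangle$. By Lemma 1,

$$V_{n+1}(p)-V_n(p)+c_0\|r_n\|^2+\sigma_n\|w_n-y_n\|^2\le\|g_n\|^2+2(1+\alpha)G_n .$$

Since $g_n=-(1-\mu)r_n-\mu\Delta r_n$, we have $|g|^2\le(1-\mu)^2|r|^2+2|r||\Delta r|+|\Delta r|^2$. Summing, and using (2.1), Claims 1 and 2 and Young's inequality, we obtain

$$V_{N+1}(p)-V_m(p)+\delta|r|^2+S\le\tfrac\delta2|r|^2+M(|\chi|^2+\beta_m^2).$$

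Now apply (3.2) with $m$ large. □

If $\{w_n\}$ is bounded and $F$ is uniformly continuous, then $\tau_n,\sigma_n\ge\beta_n/M$. In that case

$$\beta_n^2\varrho_n^2\le M\big(\|r_n\|^2+\|r_{n-1}\|^2+\sigma_n\|w_n-y_n\|^2\big).\tag{3.3}$$

*Proof of Theorem 1, (i)⇒(ii).* Conditions (C2) and (C3) force $\nu>0$. If $\nu<1$, Young's inequality, used as in [5], gives for every $\eta>0$ and all large $n$

$$\beta_n^2\|Fw_n-Fw_{n-1}\|^2\le L^2\beta_n^2\|\Delta w_n\|^{2\nu}\le\eta\|\Delta w_n\|^2+M_\eta\beta_n^{2/(1-\nu)} .$$

If $\nu=1$, this holds for large $n$ without the last term. Since $\Delta w_n=\theta r_{n-1}-\mu r_{n-2}$, Lemma 4 and (C3) give

$$V_{N+1}(p)+\frac c2\sum_{n=m}^N\big(\|r_n\|^2+\sigma_n\|w_n-y_n\|^2\big)\le V_m(p)+o(1)$$

as $m\to\infty$, uniformly in $N$. Hence $V_n(p)$ converges, the iterates are bounded, and the series converges. As $w_n-x_n\to0$, the limit of $\|x_n-p\|$ exists for every $p\in\Gamma$.

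By (3.3) and (C2), $\liminf\varrho_n=0$. Lemma 3 provides a cluster point $\bar x\in\Gamma$, and therefore $x_n\to\bar x$. □

The implication (ii)⇒(iii) is trivial.

*Proof of Theorem 2.* Fix $\eta>0$, and call $n$ *bad* if $\operatorname{dist}(w_n,\Gamma)\ge\eta$. By compactness and Lemma 3, $\varrho_n$ is bounded away from zero on large bad indices. Also $Fw_n-Fw_{n-1}\to0$. So if $m$ is large and all of $m,\dots,N$ are bad, Lemma 4 and (3.3) give, for some $c'>0$,

$$V_{N+1}(p)+c'\sum_{n=m}^N\beta_n^2\le V_m(p)+M\beta_m^2 .$$

By (C2), every run of bad indices is finite. If a late run begins at $m$, choose $p\in\Gamma$ with $\|w_m-p\|\le2\eta$. Uniformly in $p\in\Gamma$,

$$V_n(p)=\Big(1+\frac{1-\theta}b\Big)\|w_n-p\|^2+o(1).$$

Thus $\|w_n-p\|\le2\eta+o(1)$ throughout the run. Since $\eta$ is arbitrary and $x_n-w_n\to0$, the result follows. □

## 4 Examples and applications

In this section $B_1=B_2=0$, so $d_n=0$. In Examples 1–3 we take $f(x,y)=\langle Fx,y-x\rangle$.

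### 4.1 Necessity of (C1) and (C2)

Let $C=\mathbb R^2=\mathbb C$ and $Fx=ix$. This problem is monotone, belongs to every class $\nu$, and has $\Gamma=\{0\}$. Since $g_n\perp w_n$, Lemma 1 gives, with $V_n=V_n(0)$,

$$V_{n+1}-V_n=\|g_n\|^2-c_0\|r_n\|^2.\tag{4.1}$$

*Example 1.* Suppose that (C1) fails, so that $c_0\le(1-\mu)^2$. We have

$$\|g_n\|^2=\|r_n-\mu r_{n-1}\|^2\ge(1-\mu)^2\|r_n\|^2+\mu(1-\mu)\big(\|r_n\|^2-\|r_{n-1}\|^2\big).$$

Hence $V_n-\mu(1-\mu)\|r_{n-1}\|^2$ is nondecreasing. If $x_0=x_1\ne0$, then $V_n\ge V_1>0$ for all $n$. Since $w_n-x_n\to0$, we get $\liminf\|x_n\|>0$.

*Example 2.* Suppose that (C1) holds and $\sum\beta_n^2<\infty$. Consider first the linear recursion with $\tau_n=\beta_n$. Its step $(x_n,w_n)\mapsto(x_{n+1},w_{n+1})$ has determinant $\mu(1-i\beta_n)\ne0$. So for any $m$ there is an orbit with $x_m=w_m=1$, and hence $r_{m-1}=0$.

By (4.1), $V_{n+1}\le(1+\beta_n^2)V_n$. For large $m$ this gives $V_n\le2V_m$ for $n\ge m$. Then (3.1) gives

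$$\sum_{n\ge m}\|r_n\|^2\le2(1-\mu)^{-2}V_m\sum_{n\ge m}\beta_n^2 .$$

For large $m$, (4.1) now yields $V_n\ge V_m/2$ for all $n\ge m$. A small multiple of this bounded orbit has $\|Fw_n\|\le1$ throughout. It is therefore an orbit of Algorithm 1, and it does not converge to $0$.

### 4.2 Necessity of (C3)

*Example 3.* Let $0<\nu<1$ and $\alpha>0$, and suppose that (C3) fails. On $C=[-1,1]\times[0,\infty)$ put $\phi(t)=2-e^{-t}$ and

$$F(s,t)=\epsilon\Big(\phi(t)|s|^\nu\operatorname{sgn}s,\ -\frac{|s|^{1+\nu}}{1+\nu}e^{-t}\Big),\qquad0<\epsilon\le\tfrac13 .$$

This is the saddle operator of the convex–concave function $\epsilon\phi(t)|s|^{1+\nu}/(1+\nu)$, so it is monotone. It is of class $\nu$, has norm at most $1$, and vanishes on $\{0\}\times[0,\infty)$. We show that some orbit is unbounded when $\epsilon$ is small.

Let the second coordinates of $x_0,x_1$ be zero, and write $w_n=(s_n,t_n)$. The constraint $t\ge0$ is never active. By (3.1), $|t_{n+1}-t_n|\le M\epsilon$, and the second coordinate of $x_{n+1}-x_n$ is at least

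$$b\,\epsilon\,\beta_n|s_n|^{1+\nu}e^{-t_n}/(1+\nu).\tag{4.2}$$

Let $Y_n$ be the pair of first coordinates of $x_n$ and $w_n$, divided by $\epsilon^{1/(1-\nu)}$. While the constraint $|s|\le1$ is inactive, $Y_{n+1}=\Phi_{\ell_n}(Y_n)$, where $\ell_n=\beta_n\phi(t_n)$ and

$$\Phi_\ell(x,w)=\big(ax+bz,\ (1-\theta)x+\theta z\big),\qquad z=w-\ell|w|^\nu\operatorname{sgn}w .$$

*Claim 1: There is a stable oscillation of period two.*

Let $T_k$ be the linear map obtained by putting $z=(1-k)w$ in this formula. Its characteristic polynomial is

$$P_k(\lambda)=\lambda^2-(1+\mu-\theta k)\lambda+\mu(1-k).$$

Put $k_*=2(1+\mu)/(\theta+\mu)$. For $0<k<k_*$ we have

$$P_k(1)=bk>0,\qquad P_k(-1)=(\theta+\mu)(k_*-k)>0,\qquad P_k(0)<1 .$$

So both roots lie in the open unit disc. The map $T_{k_*}$ has an eigenvector $X^*=(x^*,1)$ with eigenvalue $-1$. Thus $X^*$ is a fixed point of $-\Phi_{k_*}$, and the derivative there is $-T_{\nu k_*}$, of spectral radius less than $1$.

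In a suitable norm there is therefore a closed ball $\mathcal B\subset\{w>1/2\}$, centred at $X^*$, that $-\Phi_{k_*}$ maps into its interior. By compactness, there is $\eta>0$ with $-\lambda\Phi_{k_*}(\mathcal B)\subset\mathcal B$ whenever $|\lambda-1|\le\eta$.

*Claim 2: Some orbit follows this oscillation forever.*

Put $\rho_n=(\ell_n/k_*)^{1/(1-\nu)}$ and $X_n=(-1)^nY_n/\rho_n$. Homogeneity gives

$$X_{n+1}=-(\rho_n/\rho_{n+1})\,\Phi_{k_*}(X_n).$$

By (1.2) and $|t_{n+1}-t_n|\le M\epsilon$, there is $m$ such that $|\rho_n/\rho_{n+1}-1|\le\eta$ for all $n\ge m$ and all small $\epsilon$.

Each $\Phi_\ell$ is continuous. It is also onto, because $w\mapsto z$ is onto and the linear map in $(x,z)$ has determinant $\mu\ne0$. Choose $Y_1$ so that the recursion with $\ell_n=\beta_n$ gives $X_m=X^*$. As $\epsilon\to0$, we have $t_1,\dots,t_m\to0$. So for small $\epsilon$ the true orbit has $X_m\in\mathcal B$, and then $X_n\in\mathcal B$ for all $n\ge m$. In this induction $Y_n$ is bounded independently of $\epsilon$, so the constraint $|s|\le1$ remains inactive.

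It follows that $|s_n|\ge c\,\beta_n^{1/(1-\nu)}$ for $n\ge m$, with $c>0$. If $\{x_n\}$ were bounded, summing (4.2) would give $\sum\beta_n^{2/(1-\nu)}<\infty$. Hence $\|x_n\|\to\infty$.

*Remark 2.* The bifunction in Example 3 is even paramonotone in the sense of [7]. Indeed, $\langle F(s,t),(s,t)-(0,t^*)\rangle>0$ for $s\ne0$ and $t^*\ge0$, because $te^{-t}<1\le\phi(t)$.

### 4.3 Nonsmooth equilibria and the extragradient method

*Proof of Theorem 3.* Let $p_1,p_2,p_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$, and let $\mathcal R$ be the rotation by $90^\circ$. Put

$$C=[-1,1]^3\times\{v\in\mathbb R^2:\|v\|\le\tfrac12\},\qquad\phi_j(v)=1+\langle p_j,v\rangle\in[\tfrac12,\tfrac32].$$

For $0<\omega\le1$, define

$$f\big((s,v),(s',v')\big)=\sum_j\phi_j(v)|s'_j|-\sum_j\phi_j(v')|s_j|+\omega\langle\mathcal Rv,v'\rangle .$$

This bifunction is continuous, convex in its second argument, and antisymmetric, hence monotone. The origin is an equilibrium. If $(s,v)$ is any equilibrium, taking $(s',v')=(0,v)$ gives $s=0$. Then $\langle\mathcal Rv,v'\rangle\ge0$ for all $v'$ in the disc, so $v=0$.

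A subgradient selection of norm at most $5$ is

$$F(s,v)=\Big(\big(\phi_j(v)\operatorname{sgn}s_j\big)_{j=1}^3,\ \ \omega\mathcal Rv-\sum_j|s_j|p_j\Big).$$

We apply the method to $\epsilon f$ and $\epsilon F$, where $\epsilon\le1/5$ is chosen last. We start from $s=0$, $v=(2/5,0)$, with $x_0=x_1$ in Algorithm 1.

*A common form.* For (EG) and (P), put $h_n=\epsilon\beta_n$. For Algorithm 1, put

$$h_n=\frac{b\epsilon\beta_n}{1-\mu},\qquad e_n=x_n-x_{n-1},\qquad q_n=x_n+\frac\mu{1-\mu}e_n,\qquad\gamma=\alpha-\frac\mu{1-\mu}.$$

Then $w_n=q_n+\gamma e_n$, and (C1) says that $\gamma>1/2$. In particular $q_n\in[x_n,w_n]\subset C$.

For each of the three methods, $q_{n+1}$ and all points formed at step $n$, before or after projection, lie within $M_0h_n$ of $q_n$. The constant $M_0$ depends only on the method and on $\{\beta_n\}$; for Algorithm 1 this follows from (3.1) and (1.2). The projection acts separately on the four factors of $C$. In each factor where it is inactive at step $n$,

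$$q_{n+1}=q_n-h_nFw_n,\tag{4.3}$$

and for Algorithm 1 also $e_{n+1}=\mu e_n-(1-\mu)h_nFw_n$.

If $\sum\beta_n<\infty$, the total movement is small for small $\epsilon$, and we are done. So assume $\sum\beta_n=\infty$. Write $q_n=(q_n^1,q_n^2,q_n^3,v_n)$ and $w_n=(w_n^1,w_n^2,w_n^3,\hat v_n)$. Put $\bar h=\sup h_n$, which is proportional to $\epsilon$.

*Claim 1: For small $\epsilon$, the constraints $|s_j|\le1$ are never active, and $|q^j_n|\le(M_0+3)h_n$ for $n\ge n_1$. The index $n_1$ does not depend on $\epsilon$ or $\omega$.*

If $|q_n^j|>M_0h_n$, then $w_n^j$ and $q_n^j$ have the same sign. So, while these constraints are inactive, (4.3) gives

$$|q_{n+1}^j|\le\max\{|q_n^j|-h_n/2,\ (M_0+2)h_n\}.$$

By induction $|q_n^j|\le(M_0+2)\bar h$, and the constraints stay inactive.

Choose $n_0$ such that $(M_0+3)(h_n-h_{n+1})\le h_n/2$ for $n\ge n_0$. From then on, the claimed bound persists once it holds. Until it holds, $|q_n^j|$ decreases by at least $h_n/2$ per step. So it suffices to take $n_1$ with $\sum_{n_0\le n<n_1}h_n>2(M_0+2)\bar h$. These choices do not involve $\epsilon$ or $\omega$.

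*Claim 2: The $j$-th coordinate oscillates with mean amplitude proportional to $\phi_j(v_n)$.*

Fix $K$, and consider the indices $n\le k\le n+K$ with $n\ge n_1$. Divide the $j$-th coordinates by $h_n\phi_j(v_n)$. On this block, $h_k/h_n$ is close to $1$, and $v_k,\hat v_k$ are close to $v_n$. The errors are at most some $\eta_n$ that tends to $0$ for fixed $K$, uniformly in $\epsilon$ and $\omega$. Enlarging $\eta_n$ by a constant factor, we can apply Lemma 2 as follows:

- for Algorithm 1, use case (i);
- for (P), use case (i) with $\mu=0$, $\gamma=1$ and $e_k=-h_{k-1}Fw_{k-1}$;
- for (EG), use case (ii).

By Claim 1, the bound $R$ in that lemma is independent of $K,\epsilon,\omega$ once $\eta_n\le1$. Therefore

$$\frac1K\sum_{k=n}^{n+K-1}|w_k^j|=h_n\big(\kappa\,\phi_j(v_n)+O(1/K+\eta_n)\big),\tag{4.4}$$

with the same $\kappa\ge1/2$ for all three values of $j$.

*Claim 3: The oscillations push $v_n$ outwards.*

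Suppose that $1/5\le\|v_n\|\le2/5$ and $(K+1)M_0\bar h<1/20$. Then the disc constraint is inactive on the block, and (4.3) gives

$$\|v_{k+1}\|^2-\|v_k\|^2\ge2h_k\sum_j|w_k^j|\langle p_j,v_k\rangle-2\omega h_k\langle\mathcal R\hat v_k,v_k\rangle .$$

Here $|\langle\mathcal R\hat v_k,v_k\rangle|=|\langle\mathcal R(\hat v_k-v_k),v_k\rangle|\le M_0h_k$. The choice of the $p_j$ gives

$$\sum_j\phi_j(v)\langle p_j,v\rangle=\tfrac32\|v\|^2 .$$

Summing over the block and using (4.4), we obtain

$$\|v_{n+K}\|^2-\|v_n\|^2\ge2Kh_n^2\Big(\tfrac32\kappa\|v_n\|^2-M\big(1/K+\eta_n+\omega\big)\Big),\tag{4.5}$$

where $M$ is independent of $K,\epsilon,\omega$.

Now choose $K$ and $\omega$ with $M(1/K+\omega)<\kappa/50$. Next choose $n_2\ge n_1$ such that $\eta_n\le1$ and $M\eta_n<\kappa/50$ for $n\ge n_2$. Finally, choose $\epsilon$ so small that Claim 1 holds and $(n_2+K+1)M_0\bar h<1/20$.

Then $\|v_{n_2}\|\ge1/5$. For $n\ge n_2$, the right side of (4.5) is positive if $1/5\le\|v_n\|\le2/5$. If $\|v_n\|>2/5$, then $\|v_{n+K}\|\ge1/5$ because the block moves by less than $1/20$. By induction, $\|v_{n_2+lK}\|\ge1/5$ for all $l\ge0$. Every iterate is within $1/20$ of one of the points $q_{n_2+lK}$, so its norm is at least $1/10$. □

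*Proof of Theorem 1, (iii)⇒(i).* Example 1 gives (C1), and then Example 2 gives (C2). Theorem 3 excludes $\nu=0$. For $0<\nu<1$, Example 3 gives (C3), since (C1) implies $\alpha>0$. □

## 5 Conclusions

In finite dimension, with constant parameters and stepsizes satisfying (1.2), inertia replaces paramonotonicity in Algorithm 1 exactly under (C1)–(C3). The stepsizes must be large enough for the inertial correction to damp rotations. They must also be small enough that the oscillations caused by a rough subgradient produce only a finite drift. For discontinuous subgradients no such stepsizes exist, and neither the extragradient method nor Popov's method is guaranteed to approach a solution. We make no claim about stepsizes that violate (1.2), about variable inertial parameters, or about convergence in infinite dimension.
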